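# A Short Proof of the Generic Flow Theorem for Shared Filter Ordering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the problem of maximizing the rate at which parallel processors can answer overlapping conjunctive queries on a data stream. Liu, Parthasarathy, Ranganathan and Yang (PODS 2008) proved that a γ-approximation algorithm for min-cost filter ordering yields, with any prescribed probability φ < 1, a γ(1+τ)-approximation to the maximum flow. Their reduction draws independent samples from the stream. For fixed τ and φ, it takes polynomial time when all processing rates are within a polynomial factor of one another.

We reprove this result under the same assumptions, using a different rule for updating the costs. The rule is regret matching⁺, fed with one stream item per iteration. The analysis consists of Chebyshev's inequality, the Pythagorean theorem and an averaging argument, and it treats dedicated and arbitrary filter placements together. The degree of the polynomial runtime no longer depends on τ or φ.

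**Categories and Subject Descriptors:** F.2.2 Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Shared filter ordering, Flow maximization, Regret matching, Sampling

## 1. INTRODUCTION

We study a stream processing system that must report, for each arriving item, which of several queries the item satisfies. The queries are conjunctions over a common pool of boolean filters, and the filters run on processors of limited capacity. The system may decide, item by item, which filter to try next and where to run it. The *flow maximization* problem asks for the decisions that sustain the highest arrival rate.

With one processor this is *min-cost filter ordering*, in which each filter has a cost and the expected cost per item is to be minimized. Liu *et al.* [13] showed that the parallel problem is essentially no harder. Given a polynomial-time γ-approximation algorithm for min-cost filter ordering, their Virtual Cost Vectors (VCV) algorithm returns a list of cost vectors and a flow for each. With probability at least φ, these flows are feasible and their sum is within a factor γ(1+τ) of the optimum. The runtime is polynomial for fixed τ and φ. This is proved in [13, Theorem 13] for one filter per processor and polynomially bounded capacities, and an extension to arbitrary placements is sketched.

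The proof in [13] takes eight lemmas, most of them concerned with sampling. The load that an ordering places on a processor has no usable closed form in general, yet VCV divides by such loads to choose its step sizes. Each iteration therefore estimates the loads to small relative error and rounds up those that are too small to estimate. The errors must then be followed through a primal-dual analysis.

*Our contribution is a proof in which the load of an individual ordering never has to be estimated accurately.* We use an algorithm that we call Virtual Backlog Vectors (VBV). It takes the same input as VCV, returns the same kind of output, and meets the same guarantee. It keeps a backlog for each processor, prices the processors in proportion to their backlogs, and tries the resulting ordering on a single item. For $n$ filters and $p$ processors it performs

$$O\!\left(\frac{n^2p^3R^2}{\tau^2(1-\phi)}\right)$$

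iterations, where $0<\tau\le 1$ and $R$ is the ratio between the longest and the shortest filter evaluation time. The hypothesis of [13, Theorem 13] makes $R$ polynomial in $n$. For arbitrary placements, the runtime is again polynomial whenever $R$ is. Section 6 shows that an algorithm which knows the stream only through samples and the subroutine cannot avoid a polynomial dependence on $R$.

What we reprove is the reduction; we do not reanalyze the update rule of VCV. We have also favored brevity over efficiency. In particular, VBV returns one cost vector per sample, whereas VCV returns only $O(n\log n)$ vectors for fixed τ.

### 1.1 Related Work

Kodialam [10] and Condon *et al.* [3] gave exact flow algorithms for one query with independent filters on dedicated processors. Deshpande and Hellerstein [4] added precedence constraints and related the exact min-cost and max-throughput problems. VCV builds on the packing algorithms of Plotkin, Shmoys and Tardos [15] and of Garg and Könemann [6].

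The closest later treatment that we know is by Hellerstein, Lidbetter and Pirutinsky [8], who give a self-contained analysis of the Garg–Könemann rule for zero-sum games with an approximate best-response oracle. Young [18] had earlier analyzed packing with approximate oracles, with equal weights on the oracle's answers as here; see also [1, 5] and the recent work of Kolmogorov [11]. The analyses in [8, 18] assume that the column chosen by the oracle can be computed. To obtain the theorem of [13] from them, one must add an estimation layer to an exponential-potential argument. The proof below has neither part. It also needs no learning rate, adaptive stopping rule, LP duality or Chernoff bound.

The ingredients are known. The update is the *regret matching⁺* rule of Tammelin [16], a variant of the rule of Hart and Mas-Colell [7]. The calculation in Lemma 4 is its standard regret bound [17], which goes back to Blackwell [2]. Playing a no-regret rule against best responses is the method of Freund and Schapire [5], used with regret matching in [9]. Lanctot *et al.* [12] combine regret matching with sampled payoffs and a second-moment bound. Using virtual backlogs as prices is familiar from stochastic network optimization [14]. We add the observation that these ideas give the theorem of [13] in a few lines, and we prove each step that we take from them.

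## 2. PRELIMINARIES

### 2.1 Problem Formulation

There are filters $F_1,\dots,F_n$, processors $M_1,\dots,M_p$, and one or more queries, each a nonempty conjunction of filters. Stream items come from a fixed distribution, from which we can draw independent samples. The outcomes of different filters on the same item may be correlated in any way.

An *ordering* evaluates filters on an item one at a time, choosing each in light of the earlier outcomes and never repeating a filter. It may stop only when every query is settled, meaning that either all of the query's filters have returned true or one of them has returned false. An *evaluation plan* is a possibly randomized ordering that also assigns each evaluation to a processor.

Each filter is hosted by a nonempty set of processors. Evaluating $F_i$ on a host $M_k$ incurs a known (expected) load $L(F_i,M_k)>0$, and $M_k$ can bear a load of $b(M_k)>0$ per unit time. Thus the evaluation occupies $M_k$ for time

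$$u(i,k)=L(F_i,M_k)/b(M_k).$$

The *spread* of the instance is $R=\max u(i,k)/\min u(i,k)$, taken over filter-host pairs. In the setting of [13, Theorem 13], we have $p=n$ and $u(j,j)=1/b(M_j)$ with $1\le b(M_j)\le n^{\lambda_0}$ for a constant $\lambda_0$. Hence $R\le n^{\lambda_0}$ there.

**DEFINITION 1.** *The Flow Maximization Problem asks for an evaluation plan and an arrival rate, as large as possible, such that no processor's expected load per unit time exceeds its capacity. We write* OPT *for the largest such rate.*

**DEFINITION 2.** *Given costs $y(1),\dots,y(n)\ge0$, the Min-cost Filter Ordering Problem asks for an ordering that minimizes the expected total cost of the filters evaluated on an item.*

We are given a γ-approximation algorithm for the second problem, with $\gamma\ge1$, and call it the *subroutine*. We need only to be able to run its ordering on an item. The subroutine may be randomized, in which case its guarantee is in expectation and each run uses fresh random bits.

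### 2.2 Evaluation Tree Formulation

A deterministic plan is a binary decision tree whose nodes are filter-host pairs. Following [13], we call it an *evaluation tree*. A general plan is a distribution over the finitely many evaluation trees. Let $a(T)\in\mathbb R^p$ list the expected times for which tree $T$ occupies the processors on one item. Then

$$\mathrm{OPT}=\max\Big\{\sum_T f(T)\;:\;\sum_T f(T)\,a(T)\le\mathbf 1,\ f\ge0\Big\},\tag{1}$$

where $\mathbf 1$ is the all-ones vector and vector inequalities are coordinatewise.

We choose the unit of time so that $\max u(i,k)=1/n$, which rescales all flows by the same factor. An item then occupies each processor for time at most 1. It also needs at least one evaluation, which takes time at least $1/(nR)$. Adding the $p$ constraints of (1) therefore gives

$$\mathrm{OPT}\le npR.\tag{2}$$

## 3. OUR APPROACH IN BRIEF

Three observations lead to the algorithm.

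First, put prices on processor time that sum to one. An optimal flow then pays at most 1 per unit time, and so at most $1/\mathrm{OPT}$ per item. Whatever the prices, the subroutine pays at most $\gamma/\mathrm{OPT}$ per item in expectation.

Second, we can arrange that no processor receives much more work than the total amount paid. After an item that costs $c$, let every processor clear up to $c$ units of its backlog. If prices are proportional to backlogs, then the work added minus the service offered is orthogonal to the backlog vector. After $N$ items, the backlog is only of order $\sqrt N$.

Third, feasibility depends only on the *sum* of the loads of the orderings that we return. One sample says little about one ordering. However, the errors of different iterations are uncorrelated, so their sum is also of order $\sqrt N$. By (2), a polynomial $N$ makes both errors small compared with $N/\mathrm{OPT}$.

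## 4. VBV ALGORITHM

A *price vector* is a vector $w\ge0$ in $\mathbb R^p$ whose coordinates sum to one. It defines a plan $\mathcal P(w)$ as follows. Give filter $F_i$ the cost

$$y_w(i)=\min\{w(k)\,u(i,k): M_k\text{ hosts }F_i\},$$

and always evaluate it on the first host attaining this minimum. Order the filters by running the subroutine with the costs $y_w$.

Let $X\in[0,1]^p$ record one run of $\mathcal P(w)$ on a random item: $X(k)$ is the sum of $u(i,k)$ over the filters $F_i$ evaluated on $M_k$. The cost of this run under $y_w$ is exactly $w\cdot X$. We write $a(w)=\mathbf E[X]$; this vector appears only in the analysis.

The parameters are

$$\epsilon=\frac{\tau}{3npR},\qquad N=\left\lceil\frac{p+1}{\epsilon^2(1-\phi)}\right\rceil.\tag{3}$$

Below, $v^+$ denotes the vector $v$ with its negative coordinates replaced by zero.

---

**Algorithm 1** VBV

1. Start with no backlog: $q_1\leftarrow0\in\mathbb R^p$.
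2. **for** $\ell=1,\dots,N$ **do**
3. &emsp;Set the prices: $w_\ell\leftarrow q_\ell/\sum_k q_\ell(k)$, or $w_\ell\leftarrow\mathbf 1/p$ if $q_\ell=0$.
4. &emsp;Run $\mathcal P(w_\ell)$ on one fresh item. Record its times $X_\ell$ and its cost $c_\ell=w_\ell\cdot X_\ell$.
5. &emsp;Update the backlog: $q_{\ell+1}\leftarrow(q_\ell+X_\ell-c_\ell\mathbf 1)^+$.
6. **end for**
7. Set $C\leftarrow\sum_\ell c_\ell$.
8. **return** the plans $\mathcal P(w_1),\dots,\mathcal P(w_N)$, each with flow $f=1/(C+2\epsilon N)$.

---

Each returned plan is represented by its cost vector and its choice of hosts, so no evaluation tree is written out. The algorithm needs to know neither γ nor OPT.

## 5. ANALYSIS OF VBV

Call an execution of VBV *good* if each of the $p+1$ sums

$$\sum_{\ell=1}^N\big(X_\ell(k)-a(w_\ell)(k)\big)\quad(k=1,\dots,p),\qquad\sum_{\ell=1}^N\big(c_\ell-w_\ell\cdot a(w_\ell)\big)$$

has absolute value at most $\epsilon N$. We first show that this is likely.

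**LEMMA 3.** *An execution is good with probability at least φ.*

PROOF. Let $Z=\sum_\ell z_\ell$ be one of the sums, so that $|z_\ell|\le1$. The iterations before $\ell$ determine $w_\ell$, and iteration $\ell$ uses fresh randomness. Hence $z_\ell$ has mean zero conditional on the earlier iterations, and $\mathbf E[z_jz_\ell]=0$ for $j<\ell$. It follows that $\mathbf E[Z^2]\le N$. By Chebyshev's inequality and (3),

$$\Pr\big[|Z|>\epsilon N\big]\le\frac1{\epsilon^2N}\le\frac{1-\phi}{p+1}.$$

Now take a union bound over the $p+1$ sums. □

Next we check the capacity constraints.

**LEMMA 4.** *A good execution returns a feasible flow.*

PROOF. Let $d_\ell=X_\ell-c_\ell\mathbf 1\in[-1,1]^p$. We have $w_\ell\cdot d_\ell=c_\ell-c_\ell=0$. Since $q_\ell$ is a multiple of $w_\ell$, it too is orthogonal to $d_\ell$. In the Euclidean norm, therefore,

$$\|q_{\ell+1}\|^2\le\|q_\ell+d_\ell\|^2=\|q_\ell\|^2+\|d_\ell\|^2\le\|q_\ell\|^2+p.$$

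Thus $\|q_{N+1}\|\le\sqrt{pN}\le\epsilon N$, by (3). Summing the inequalities $d_\ell\le q_{\ell+1}-q_\ell$ gives

$$\sum_\ell X_\ell-C\mathbf 1\le q_{N+1}\le\epsilon N\mathbf 1.$$

In a good execution, it follows that

$$\sum_\ell a(w_\ell)\le\sum_\ell X_\ell+\epsilon N\mathbf 1\le(C+2\epsilon N)\mathbf 1.$$

Multiplying by $f$ yields $\sum_\ell f\,a(w_\ell)\le\mathbf 1$, which is the constraint in (1). □

It remains to compare the flow with the optimum.

**LEMMA 5.** *A good execution returns a total flow of at least* $\mathrm{OPT}/(\gamma+\tau)$.

PROOF. Let $f^*$ be optimal in (1), and let $w$ be any price vector. Taking the inner product of the constraint with $w$ gives $\sum_T f^*(T)\,w\cdot a(T)\le1$. Since $\sum_Tf^*(T)=\mathrm{OPT}$, some tree $T$ has $w\cdot a(T)\le1/\mathrm{OPT}$.

Erasing the processor labels of $T$ leaves an ordering. Its expected cost under $y_w$ is at most $w\cdot a(T)$, because $y_w(i)\le w(k)u(i,k)$ for every host $M_k$ of $F_i$. The subroutine's ordering has expected cost $w\cdot a(w)$, so its guarantee gives

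$$w\cdot a(w)\le\gamma/\mathrm{OPT}.\tag{4}$$

In a good execution, therefore, $C\le N\gamma/\mathrm{OPT}+\epsilon N$. By (2) and (3), we also have $3\epsilon\le\tau/\mathrm{OPT}$. The total flow is thus

$$\frac N{C+2\epsilon N}\ge\frac1{\gamma/\mathrm{OPT}+3\epsilon}\ge\frac{\mathrm{OPT}}{\gamma+\tau}.\qquad\square$$

**THEOREM 6.** *Consider an instance with $n$ filters placed arbitrarily on $p$ processors, and with spread $R$. Suppose we are given independent samples of the stream and a γ-approximation subroutine for min-cost filter ordering. For every $\tau\in(0,1]$ and $\phi\in(0,1)$, with probability at least φ, VBV returns a feasible flow within a factor $\gamma+\tau\le\gamma(1+\tau)$ of the optimum. It always performs*

$$N=\left\lceil\frac{9n^2p^2(p+1)R^2}{\tau^2(1-\phi)}\right\rceil$$

*iterations, each consisting of one sample, one run of the subroutine and $O(np)$ further arithmetic operations.*

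PROOF. Lemmas 3, 4 and 5 give the guarantee. The operation count follows from (3) and Algorithm 1. □

The guarantee $\gamma(1+\tau)$ for $\tau>1$ follows from the case $\tau=1$. Under the hypotheses of [13, Theorem 13], the subroutine takes polynomial time, $p=n$ and $R\le n^{\lambda_0}$. Then

$$N=O\!\left(\frac{n^{5+2\lambda_0}}{\tau^2(1-\phi)}\right),$$

so we recover the approximation ratio, the success probability and the polynomial runtime of that theorem.

## 6. ARBITRARY LOADS AND IMPLEMENTATION

The proof of Theorem 6 is complete and does not use this section. Here we explain why the spread appears in it, and settle two points of implementation.

**Arbitrary loads.** The extension sketched in [13, Section 6] does not state a condition on the loads. Theorem 6 gives polynomial time when the loads, like the capacities, lie within a polynomial factor of one another. Some condition is necessary for any algorithm that accesses the stream as VCV and VBV do, even when all capacities are equal.

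**PROPOSITION 7.** *Let $R\ge3$. Suppose an algorithm learns about the stream only from at most $s$ samples and from the subroutine's orderings. If it meets the guarantee of Theorem 6 with $\gamma=\tau=1$ and $\phi=2/3$ on all instances of spread $R$, then $s\ge R/9$.*

PROOF. Take the single query $F_1\wedge F_2$. Place the filters on separate processors of capacity 1, with loads 1 and $R$ respectively. Let $F_2$ always be true, and let $F_1$ be true with probability $\theta\in\{0,3/R\}$.

Every ordering must evaluate $F_1$, and must evaluate $F_2$ whenever $F_1$ is true. The ordering that does only this is optimal for all costs and both values of θ. A subroutine that always returns it reveals nothing about θ.

In the original time units, OPT is 1 when $\theta=0$ and $1/3$ when $\theta=3/R$. So the probability of returning a flow of at least $1/2$ must be at least $2/3$ in the first case and at most $1/3$ in the second. The two executions can be coupled to agree unless some sample satisfies $F_1$, which has probability at most $3s/R$. Hence $3s/R\ge1/3$. □

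**Finite precision.** Theorem 6 counts arithmetic operations. For rational input, all numbers keep polynomial bit length if Step 5 also rounds each coordinate down to a multiple of $1/N$. This cannot increase the norm, and it loses at most 1 per coordinate over the whole execution. Lemma 4 then needs only $\sqrt{pN}+1\le\epsilon N$. This holds because $N\ge9(p+1)$, which gives $(\sqrt{pN}+1)^2\le(p+1)N\le\epsilon^2N^2$.

**Positive costs.** If the subroutine accepts only strictly positive costs, use $\mathcal P(w')$ in place of $\mathcal P(w)$, where $w'=(w+\frac\tau p\mathbf 1)/(1+\tau)$, and keep $c_\ell=w_\ell\cdot X_\ell$. Inequality (4) for $w'$ gives $w\cdot a(w')\le\gamma(1+\tau)/\mathrm{OPT}$. The rest of the analysis is unchanged and yields the ratio $\gamma(1+\tau)+\tau\le\gamma(1+2\tau)$. Halving τ restores the ratio $\gamma(1+\tau)$.
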